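\documentclass[leqno,12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Lg}{\mathcal{L}}
\newcommand{\up}{{\uparrow}}
\newcommand{\see}{\rightsquigarrow}

\begin{document}
\title{Kripke semantics and complexity of the S3-, S4- and S5-style logics of proof and knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lewitzka [Ann.\ Pure Appl.\ Logic 2019] studies a hierarchy of classical modal systems for intuitionistic truth, belief and knowledge, and proves that its nine S5-style members are complete w.r.t.\ intuitionistic general frames. A possible worlds semantics for the weaker members is left open. We give a Kripke semantics for which all 27 systems of the hierarchy that contain $L3$ are sound and strongly complete. These are all systems except the weakest one, $L$. For each of the 27 systems we prove the finite model property and determine the complexity of theoremhood. The six epistemic systems without epistemic introspection are EXPTIME-complete. The six systems obtained from them by adding just positive and negative introspection are coNEXPTIME-complete. The other fifteen are PSPACE-complete. Logic $L$ is incomplete for semantics of this kind, because its proof operator is not monotonic.
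\end{abstract}

\section{Introduction}

In \cite{amalgam,epistemic,source}, Lewitzka develops classical modal logics $L\subseteq L3\subseteq L4\subseteq L5$ in which $\square\varphi$ says that $\varphi$ has a proof. Each of them contains intuitionistic propositional logic IPC, in the sense that
\begin{equation}\label{embed}
\vdash_{IPC}\varphi\ \Leftrightarrow\ \vdash\square\varphi\qquad\text{for propositional }\varphi.
\end{equation}
The systems $L3$, $L4$, $L5$ follow the pattern of Lewis' S3, S4, S5, but have the disjunction property $\square(\varphi\vee\psi)\rightarrow(\square\varphi\vee\square\psi)$ as an axiom. Each of the three has eight extensions by an operator $K$ for belief or knowledge, whose laws are inspired by the logic IEL of Artemov and Protopopescu \cite{artpro}. So the hierarchy of \cite{source} consists of $L$ and 27 further systems.

The main theorem of \cite{source} states that $L5$ and its eight epistemic extensions are sound and strongly complete w.r.t.\ a semantics of general frames. Such a frame has a designated family of propositions, and each world carries a filter of believed propositions. For $L5$ itself, ordinary Kripke frames suffice \cite{intermediate}. In both papers, $\square\varphi$ is evaluated by inspecting $\varphi$ at the root, a clause that validates the S5 laws. Lewitzka reports in \cite[Section 4]{source} that he found no possible worlds semantics for the weaker systems, and the later paper \cite{access} again builds on $L5$. We know of no earlier results on the complexity of these systems, apart from the PSPACE-hardness implicit in \eqref{embed}.

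We strengthen that theorem in three respects. First, we extend it from nine systems to all 27, and we replace general frames with Kripke frames (Theorems \ref{sound} and \ref{complete}). Second, we show that every non-theorem of one of these systems has a finite countermodel of singly exponential size (Theorem \ref{fmp}). Third, we show that theoremhood is complete for the following complexity classes (Theorem \ref{complexity}). Here $n\in\{3,4,5\}$, and the superscript $^-$ marks logics of belief.

\begin{center}
\begin{tabular}{lll}
systems & additional laws for $K$ & complexity\\ \hline
$Ln$ & ($K$ is absent) & PSPACE\\
$ELn^-$, $ELn$ & none & EXPTIME\\
$E4Ln^-$, $E4Ln$ & positive introspection & PSPACE\\
$E5Ln^-$, $E5Ln$ & positive and negative introspection & coNEXPTIME\\
$E6Ln^-$, $E6Ln$ & necessitation of (non-)belief & PSPACE
\end{tabular}
\end{center}

The fourth row contrasts with the classical single-agent case, where negative introspection brings validity down from PSPACE to coNP \cite{ladner,halreg}. In the present setting, it raises the complexity from PSPACE to coNEXPTIME. For comparison, IEL is PSPACE-complete \cite{kruyat}, and the intuitionistic common knowledge logics studied by Zenger \cite{zenger} are in EXPTIME.\footnote{The S5 frames of \cite{zenger} validate $K\varphi\vee\neg K\varphi$ at every world. Our frames for the fourth row do not.}

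Several of our tools are known. Non-normal worlds are Kripke's device for S2 and S3 \cite{kripke}. Our treatment of $K$ is the birelational one of Bo\v{z}i\'c and Do\v{s}en \cite{bozdos}; introspection axioms over IPC are studied by Ono \cite{ono} and Do\v{s}en \cite{dosen}. The upper bounds adapt elimination of types \cite{pratt}, loop checking for transitive logics \cite{ladner} and selection of extremal witnesses \cite{fine}. The EXPTIME lower bound reflects the familiar cost of a universal modality \cite{hema}, and NEXPTIME lower bounds based on two-dimensional frames are known from products of modal logics \cite{marx}. The steps specific to this paper are the interpretation of $\square$, its treatment in finite models, and the analysis of negative introspection behind both bounds in the fourth row.

\section{An informal picture}

Think of a world $w$ as a prime theory, and collect the formulas that $w$ regards as proved:
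\[
f(w)=\{\varphi\mid\square\varphi\in w\}.
\]
If this set is non-empty, then the disjunction property makes it a prime theory, that is, another world. Since proved formulas are true, it lies \emph{below} $w$. We call it the base of $w$. So the proof operator looks backwards, to the part of $w$ that $w$ takes to be established. The characteristic axiom of S3 turns out to say that $f(w)$ is the greatest base below $w$.

The three modal systems can now be told apart. In $L5$, all worlds agree on what is proved, and the root is the only base. In $L4$, a world may take more to be proved than the root does. For example, let the root lie below two maximal worlds, the actual world and a world $v$ which is its own base. If $x$ holds only at $v$, then the actual world satisfies $\neg\square x$ but not $\square\neg\square x$. Finally, in $L3$ there may also be worlds that regard nothing as proved. These are non-normal worlds in Kripke's sense.

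\section{Axiomatization}

We recall the systems of \cite{source}. Formulas are built from variables and $\bot$ by $\wedge,\vee,\rightarrow,\square,K$. We write $\neg\varphi$ for $\varphi\rightarrow\bot$, $\top$ for $\neg\bot$, and $\varphi\equiv\psi$ for $\square(\varphi\leftrightarrow\psi)$. The length of $\varphi$ is $|\varphi|$. The axiom schemes are:

\medskip\noindent
\begin{tabular}{@{}ll}
(INT) & substitution instances of theorems of IPC\\
(A1) & $\square(\varphi\vee\psi)\rightarrow(\square\varphi\vee\square\psi)$\\
(A2) & $\square\varphi\rightarrow\varphi$\\
(A3) & $\square(\varphi\rightarrow\psi)\rightarrow\square(\square\varphi\rightarrow\square\psi)$\\
(A4) & $\square\varphi\rightarrow\square\square\varphi$\\
(A5) & $\neg\square\varphi\rightarrow\square\neg\square\varphi$\\
(KBel) & $K(\varphi\rightarrow\psi)\rightarrow(K\varphi\rightarrow K\psi)$\\
(CoRe) & $\square\varphi\rightarrow\square K\varphi$\\
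(IntRe) & $K\varphi\rightarrow\neg\neg\varphi$\\
(E4) & $K\varphi\rightarrow KK\varphi$\\
(E5) & $\neg K\varphi\rightarrow K\neg K\varphi$\\
(PNB) & $K\varphi\rightarrow\square K\varphi$\\
(NNB) & $\neg K\varphi\rightarrow\square\neg K\varphi$
\end{tabular}
\medskip

System $L3$ has the axioms (INT) and (A1)--(A3). Adding (A4) gives $L4$, and adding (A4) and (A5) gives $L5$. These three systems use the language without $K$. In the full language, for $n\in\{3,4,5\}$,
\begin{align*}
ELn^-&=Ln+\text{(KBel)}+\text{(CoRe)},& E4Ln^-&=ELn^-+\text{(E4)},\\
E6Ln^-&=ELn^-+\text{(PNB)}+\text{(NNB)},& E5Ln^-&=E4Ln^-+\text{(E5)}.
\end{align*}
Dropping the superscript means adding (IntRe), and the result is called a \emph{logic of knowledge}. We also write $E0Ln^-$ and $E0Ln$ for $ELn^-$ and $ELn$. Each of the 24 epistemic systems is then $EkLn^-$ or $EkLn$ with $k\in\{0,4,5,6\}$.

Throughout, $\Lg$ is one of these 27 systems, and $k,n$ are its indices. We write $\Phi\vdash_\Lg\varphi$ if $\varphi$ can be obtained by Modus Ponens (MP) from members of $\Phi$, axioms of $\Lg$, formulas $\square\psi$ where $\psi$ is an axiom of $\Lg$, and formulas $\psi\vee\neg\psi$. The last of these do not count as axioms. The relation $\vdash_\Lg$ contains classical logic and satisfies the Deduction Theorem.

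The remaining system $L$ is defined like $L3$, with (A3) replaced by
\begin{equation}\label{trans}
\square(\varphi\rightarrow\psi)\rightarrow(\square(\psi\rightarrow\chi)\rightarrow\square(\varphi\rightarrow\chi)).
\end{equation}
Its derivations may also use the Substitution Principle $(\varphi\equiv\psi)\rightarrow(\chi[x:=\varphi]\equiv\chi[x:=\psi])$, which does not count as an axiom either.

\section{Relational semantics for the systems containing $L3$}

In a partial order, $\up w$ denotes $\{v\mid w\le v\}$.

\begin{definition}\label{frame}
A frame is a tuple $(W,\le,w_\bot,w_T,N,f,S)$ such that:
\begin{itemize}
\item[(F1)] $(W,\le)$ is a partial order with least element $w_\bot$, every chain has an upper bound, and $w_T$ is a maximal element.
\item[(F2)] $N$ is an upper set containing $w_T$, and $f\colon N\rightarrow W$ satisfies $f(w_T)=w_\bot$. For all $w,v\in N$ we have $f(w)\le w$, and $f(w)\le v$ implies $f(w)\le f(v)$. The values of $f$ are called bases.
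\item[(F3)] $S$ assigns an upper set $S(w)$ to each $w\in W$. If $w\le v$, then $S(v)\subseteq S(w)$. If $c$ is a base, then $S(c)\subseteq\up c$.
\end{itemize}
It is an $\Lg$-frame if it satisfies those of the following conditions that apply to $\Lg$:
\begin{itemize}
\item[(C1)] If $n\ge4$ or $k=6$, then $N=W$.
\item[(C2)] If $n=5$, then $w_\bot$ is the only base.
\item[(C3)] If $\Lg$ is a logic of knowledge, then $m\in S(m)$ for every maximal $m$.
\item[(C4)] If $k\in\{4,5\}$, then $v\in S(w)$ implies $S(v)\subseteq S(w)$.
\item[(C5)] If $k=5$, then $v\in S(w)$ implies $S(w')\subseteq S(v)$ for some $w'\ge w$.
\item[(C6)] If $k=6$, then $S$ is constant.
\end{itemize}
For $L3$, $L4$ and $L5$, the component $S$ is omitted.
\end{definition}

By Zorn's Lemma, every world lies below a maximal one. By (F2), $f(w)$ is the greatest base below $w$. Hence $f$ is monotonic, and $f(c)=c$ for every base $c\in N$.

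\begin{definition}
An $\Lg$-model is an $\Lg$-frame with an assignment $g$ of upper sets to the variables. We put $w\vDash x$ iff $w\in g(x)$, evaluate $\bot,\wedge,\vee$ at each world in the usual way, and define
\begin{align*}
w\vDash\varphi\rightarrow\psi&\ :\Leftrightarrow\ \text{for all }v\ge w,\ v\vDash\varphi\text{ implies }v\vDash\psi,\\
w\vDash\square\varphi&\ :\Leftrightarrow\ w\in N\text{ and }f(w)\vDash\varphi,\\
w\vDash K\varphi&\ :\Leftrightarrow\ v\vDash\varphi\text{ for all }v\in S(w).
\end{align*}
The model is a model of $\varphi$ if $w_T\vDash\varphi$. We write $\Phi\Vdash_\Lg\varphi$ if every $\Lg$-model of all members of $\Phi$ is a model of $\varphi$.
\end{definition}

By induction, the worlds satisfying a formula form an upper set. In particular,
\begin{equation}\label{global}
w_T\vDash\square\varphi\ \Leftrightarrow\ \varphi\text{ holds at every world.}
\end{equation}
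An implication holds at every world iff every world satisfying its antecedent satisfies its consequent. At maximal worlds, the propositional connectives behave classically.

\begin{theorem}[Soundness]\label{sound}
For each of the 27 systems $\Lg$, $\Phi\vdash_\Lg\varphi$ implies $\Phi\Vdash_\Lg\varphi$.
\end{theorem}

\begin{proof}
Excluded middle holds at $w_T$, and MP preserves truth there. By \eqref{global}, it remains to see that the axioms hold at every world. This is immediate for (INT), (A1), (A2) and (KBel).

(A3): Suppose $w\in N$ and $f(w)\vDash\varphi\rightarrow\psi$. If $v\ge f(w)$ and $v\vDash\square\varphi$, then $v\in N$, $f(v)\vDash\varphi$ and $f(v)\ge f(w)$. So $v\vDash\square\psi$. Thus $f(w)\vDash\square\varphi\rightarrow\square\psi$.

(A4): If $N=W$, then $f(f(w))=f(w)$ for all $w$.

(A5), (PNB), (NNB): In the respective frames, the antecedent holds everywhere or nowhere, and $N=W$.

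(CoRe): If $f(w)\vDash\varphi$, then $\varphi$ holds throughout $\up f(w)\supseteq S(f(w))$.

(IntRe): If $w\vDash K\varphi$, then every maximal $m\ge w$ satisfies $\varphi$, since $m\in S(m)\subseteq S(w)$. Hence $w\vDash\neg\neg\varphi$.

(E4): This follows directly from (C4).

(E5): Let $w\vDash\neg K\varphi$. By (C5), no world of $S(w)$ satisfies $K\varphi$. As $S(w)$ is an upper set, all its worlds satisfy $\neg K\varphi$.
\end{proof}

\begin{theorem}[Strong completeness]\label{complete}
For each of the 27 systems $\Lg$, $\Phi\Vdash_\Lg\varphi$ implies $\Phi\vdash_\Lg\varphi$.
\end{theorem}

\begin{proof}
For $L3$--$L5$, ignore everything that concerns $K$ and $S$. Suppose $\Phi\nvdash_\Lg\varphi$, and extend $\Phi\cup\{\neg\varphi\}$ to a maximal $\Lg$-consistent set $T$. Put $\Delta=\{\psi\mid\square\psi\in T\}$. Then $\Delta$ contains all axioms. It is closed under MP, because (A3) and (A2) intuitionistically yield $\square(\psi\rightarrow\chi)\rightarrow(\square\psi\rightarrow\square\chi)$. Since $T$ contains (A3) and (CoRe),
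\begin{equation}\label{rules}
\psi\rightarrow\chi\in\Delta\ \Rightarrow\ \square\psi\rightarrow\square\chi\in\Delta,
\qquad \psi\in\Delta\ \Rightarrow\ K\psi\in\Delta.
\end{equation}

By a theory we mean a superset of $\Delta$ closed under MP. It is prime if it omits $\bot$ and contains a disjunct of each disjunction it contains. As for IPC, a theory that omits a formula extends to a prime theory that omits it. Let $W$ be the set of prime theories, ordered by inclusion. By (A1) and (A2), $\Delta$ is prime and $\Delta\subseteq T$. The union of a non-empty chain of prime theories is prime. So (F1) holds with $w_\bot=\Delta$ and $w_T=T$. Define
\begin{align*}
N&=\{w\mid\square\top\in w\},& f(w)&=\{\psi\mid\square\psi\in w\},\\
w^K&=\{\psi\mid K\psi\in w\},& S(w)&=\{v\in W\mid w^K\subseteq v\}.
\end{align*}

We check (F2). Clearly $N$ is an upper set, $T\in N$ and $f(T)=\Delta$. Let $w\in N$. If $\psi\in\Delta$, then $\square\top\rightarrow\square\psi\in\Delta$ by \eqref{rules}. So $\Delta\subseteq f(w)$. By distribution of $\square$, (A1) and (A2), the set $f(w)$ is a prime theory contained in $w$. Now let $f(w)\subseteq v\in N$ and $\psi\in f(w)$. Then $\top\rightarrow\psi\in f(w)$, and (A3), applied in $w$, gives $\square\top\rightarrow\square\psi\in f(w)\subseteq v$. Hence $\psi\in f(v)$.

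For (F3), only the last clause needs an argument. By (CoRe), every base $c$ satisfies $c\subseteq c^K$, and so $S(c)\subseteq\up c$.

Let $g(x)=\{w\mid x\in w\}$. Then $w\vDash\psi$ iff $\psi\in w$, by induction on $\psi$. The propositional cases are as for IPC. For $\square\psi$, note that $\square\psi\rightarrow\square\top\in\Delta$ by \eqref{rules}, so $\square\psi\in w$ iff $w\in N$ and $\psi\in f(w)$. For $K\psi$, note that $w^K$ is a theory by \eqref{rules} and (KBel). So if $K\psi\notin w$, some member of $S(w)$ omits $\psi$.

It remains to verify the conditions that apply to $\Lg$.

(C1): With (A4), we have $\square\square\top\in T$, so $\square\top\in\Delta$. With (PNB), $K\top\in\Delta$ gives $\square K\top\in\Delta$, and again $\square\top\in\Delta$.

(C2): If $\psi\notin\Delta$, then $\neg\square\psi\in T$, and (A5) gives $\neg\square\psi\in\Delta$. So $\psi$ belongs to no base.

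(C3): If $m$ is maximal and $K\psi\in m$, then $m\vDash\neg\neg\psi$, and so $\psi\in m$.

(C4): By (E4), $w^K\subseteq v$ implies $w^K\subseteq v^K$.

(C5): Let $v\in S(w)$. Suppose the theory generated by $w\cup\{K\psi\mid\psi\in v^K\}$ contains $\bot$. Then $\neg(K\psi_1\wedge\dots\wedge K\psi_j)\in w$ for some $\psi_1,\dots,\psi_j\in v^K$. The conjunction $\psi$ of the $\psi_i$ satisfies $K\psi\in v$ and $\neg K\psi\in w$. By (E5), $\neg K\psi\in w^K\subseteq v$, a contradiction. So that theory has a prime extension $w'$. We have $w\subseteq w'$ and $S(w')\subseteq S(v)$.

(C6): For each $\psi$, either $K\psi$ or $\neg K\psi$ belongs to $T$, and hence to $\Delta$ by (PNB) and (NNB). So $w^K$ does not depend on $w$.

We have obtained an $\Lg$-model of $\Phi$ that is not a model of $\varphi$.
\end{proof}

\begin{remark}
Let $n=5$. Take all upper sets of an $\Lg$-frame as propositions, and let the propositions believed at $w$ be those that include $S(w)$. This is a general $\Lg$-frame in the sense of \cite{source}, with the same satisfaction relation. So Theorem \ref{complete} implies the completeness theorem of \cite{source}, and shows that full frames with principal filters suffice for it.
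\end{remark}

The semantics also shows that some of the systems coincide.

\begin{corollary}
$E6L3^-$ and $E6L4^-$ have the same consequence relation. So do $E6L3$, $E6L4$ and $E6L5$.
\end{corollary}

\begin{proof}
For $k=6$, the frame conditions for $n=3$ and $n=4$ are the same. If (C3) holds as well, every base $c$ satisfies $w_T\in S(w_T)=S(c)\subseteq\up c$. Hence $c\le f(w_T)=w_\bot$, which gives (C2).
\end{proof}

The next lemma is the source of both complexity bounds for $k=5$.

\begin{lemma}\label{maximal}
In an $E5L3^-$-model, let $w\vDash\neg K\bot$ and $v\in S(w)$. For every maximal $m\ge v$ there is a maximal $m'\ge w$ with $S(m')=S(m)\neq\varnothing$. In particular, $v\vDash\neg K\bot$.
\end{lemma}

\begin{proof}
We have $m\in S(w)$. By (C5) and (F3), some maximal $m'\ge w$ has $S(m')\subseteq S(m)$. Since $w\vDash\neg K\bot$, there is $u\in S(m')$. Now (C4) gives $S(u)\subseteq S(m')$, and (C5) gives $S(m')\subseteq S(u)$ because $m'$ is maximal. The same argument applies to $m$, since $u\in S(m)$. So $S(m')=S(u)=S(m)$.
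\end{proof}

We end this section by explaining why $L$ has to be left out.

\begin{theorem}\label{L}
$\square(\square x\rightarrow\square\top)$ is not a theorem of $L$. Hence $L$ is incomplete for every semantics on intuitionistic frames in which $\square$ is a monotonic operation on propositions and $\square\varphi$ is true in a model whenever $\varphi$ holds at all its worlds.
\end{theorem}

\begin{proof}
Let $W$ consist of a root and two maximal points $m,m'$. Evaluate formulas in the Heyting algebra of upper sets of $W$, whose implication we denote by $\Rightarrow$. Put $\square W=\{m\}$, $\square\{m'\}=\{m'\}$, and $\square A=\varnothing$ for all other $A$. Call a formula true if its value contains $m$. Then $\square\varphi$ is true iff $\varphi$ has value $W$, and $\varphi\equiv\psi$ is true iff $\varphi$ and $\psi$ have the same value. So excluded middle and the Substitution Principle are true, and MP preserves truth.

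All axioms of $L$ have value $W$. This is clear for (INT) and (A2). For (A1), neither $W$ nor $\{m'\}$ is a union of two smaller upper sets. For \eqref{trans}, consider $\square(A\Rightarrow B)\cap\square(B\Rightarrow C)$. If it contains $m$, then $A\subseteq B\subseteq C$, so $m\in\square(A\Rightarrow C)$. If it contained $m'$, we would have $B\subseteq(A\Rightarrow B)=\{m'\}=(B\Rightarrow C)$. This implies $B\subseteq C$, so $(B\Rightarrow C)=W$, a contradiction.

Thus all theorems of $L$ are true. But if $x$ has value $\{m'\}$, then $\square x\rightarrow\square\top$ has value $\{m\}\neq W$. This proves the first assertion. The second follows because $\square x\rightarrow\square\top$ holds at all worlds when $\square$ is monotonic.
\end{proof}

\section{Finite models}

In this section, up to Theorem \ref{fmp}, $\Lg$ is one of the 24 epistemic systems and $\chi$ is a fixed formula. A finite model must provide a \emph{greatest} base below each world of $N$. We achieve this by recording the contents of bases in fresh variables, and by adding the bases as separate worlds at the end.

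Let $\Sigma_0$ be the set of subformulas of $\chi$, $\square\top$ and $K\bot$. For each $\psi\in\Sigma_0$ take a fresh variable $p_\psi$, to be read as ``$\psi$ holds at some base below the present world''. Put
\[
\Sigma=\Sigma_0\cup\{p_\psi,\ \neg p_\psi,\ Kp_\psi\mid\psi\in\Sigma_0\},\qquad s=|\Sigma|=O(|\chi|).
\]
For $t\subseteq\Sigma$, let $b(t)=\{\psi\in\Sigma_0\mid p_\psi\in t\}$ and $\kappa(t)=\{\psi\mid K\psi\in t\}$. We call $t$ \emph{normal} if $\square\top\in t$.

\begin{definition}
A type is a set $t\subseteq\Sigma$ such that:
\begin{itemize}
\item[(T1)] $\bot\notin t$, and $t$ is closed under MP. A conjunction from $\Sigma$ is in $t$ iff both conjuncts are, and a disjunction from $\Sigma$ is in $t$ iff some disjunct is.
\item[(T2)] If $p_\psi\in t$, then $\psi\in t$ and $Kp_\psi\in t$.
\item[(T3)] For $\square\psi\in\Sigma$: $\square\psi\in t$ iff $t$ is normal and $\psi\in b(t)$.
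\item[(T4)] If $n\ge4$ or $k=6$, then $t$ is normal.
\end{itemize}
A type $t_0$ is initial if it is normal, contains $\chi$, and contains $p_\psi$ or $\neg p_\psi$ for each $\psi\in\Sigma_0$. A type $t$ is admissible for $t_0$ if $b(t_0)\subseteq b(t)$, with equality in case $n=5$, and if $\kappa(t)=\kappa(t_0)$ in case $k=6$.
\end{definition}

For types $t,u$, write $t\see u$ if $\kappa(t)\subseteq u$ and, in case $k\ge4$, also $\kappa(t)\subseteq\kappa(u)$. For $k\ge 4$ this relation is transitive. By (T2),
\begin{equation}\label{bmono}
t\subseteq u\ \text{ or }\ t\see u\quad\Rightarrow\quad b(t)\subseteq b(u).
\end{equation}
The \emph{demands} of a type $t$ are the following sets of types:
\begin{itemize}
\item[(d1)] $\{u\mid t\subseteq u,\ \varphi\in u,\ \psi\notin u\}$, for each $\varphi\rightarrow\psi\in\Sigma\smallsetminus t$;
\item[(d2)] $\{u\mid t\subseteq u,\ u\see u\}$, if $\Lg$ is a logic of knowledge;
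\item[(d3)] $\{u\mid t\see u,\ \psi\notin u\}$, for each $K\psi\in\Sigma\smallsetminus t$;
\item[(d4)] $\{u\mid u\cap\Sigma_0=b(u)=b(t)\}$, if $t$ is normal.
\end{itemize}
Note that a demand (d3) is determined by $\kappa(t)$ and $\psi$, and a demand (d4) by $b(t)$.

Negative introspection requires more information than a type carries. A \emph{state} is a pair $(t,D)$, where $t$ is a type and $D\subseteq Pow(\Sigma)$. If $k\neq5$, we require $D=\varnothing$, so that states can be identified with types. Put
\begin{align*}
(t,D)\preceq(u,E)&\ :\Leftrightarrow\ t\subseteq u\text{ and }E\subseteq D,\\
(t,D)\see(u,E)&\ :\Leftrightarrow\ t\see u\text{ and }E\subseteq D.
\end{align*}
Then $\preceq$ is a partial order, and $x\preceq x'\see y'\preceq y$ implies $x\see y$.

\begin{definition}
A certificate for $\chi$ is a set $Q$ of states such that:
\begin{itemize}
\item[(Q1)] Some $(t_0,D_0)\in Q$ has an initial type for which all types occurring in $Q$ are admissible.
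\item[(Q2)] For each $(t,D)\in Q$ and each demand $d$ of $t$, there is $(u,E)\in Q$ such that $u\in d$ and, in the cases (d1)--(d3), $E\subseteq D$.
\item[(Q3)] If $k=5$, $x,y\in Q$ and $x\see y$, then there is $x'\in Q$ with $x\preceq x'$ such that $x'\see z$ implies $y\see z$ for all $z\in Q$.
\end{itemize}
\end{definition}

\begin{lemma}\label{build}
If $Q$ is a certificate for $\chi$, then $\chi$ has an $\Lg$-model with at most $2|Q|$ worlds.
\end{lemma}

\begin{proof}
Let $B=\{b(t)\mid(t,D)\in Q,\ t\text{ normal}\}$, and let $W$ be the disjoint union of $B$ and $Q$. We attach two subsets $b(w)\subseteq\ell(w)$ of $\Sigma_0$ to each $w\in W$. For a state $x=(t,D)$, put $b(x)=b(t)$ and $\ell(x)=t\cap\Sigma_0$. For $c\in B$, put $b(c)=\ell(c)=c$.

Order the states by $\preceq$. For $c\in B$ and $w\in W$, put $c\le w$ iff $c\subseteq b(w)$. No state lies below an element of $B$. This is a partial order along which $b$ and $\ell$ increase. By (Q1), its least element is $w_\bot=b(t_0)\in B$. Let $w_T$ be a maximal state above $(t_0,D_0)$. Since $t_0$ contains $p_\psi$ or $\neg p_\psi$ for each $\psi$, (T1) gives $b(w_T)=b(t_0)$. Define
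\begin{gather*}
N=\{w\mid\square\top\in\ell(w)\},\qquad f(w)=b(w)\in B\ \text{ for }w\in N,\\
S(w)=\{z\in Q\mid x\see z\text{ for some state }x\ge w\}.
\end{gather*}
For a state $x$, we have $S(x)=\{z\in Q\mid x\see z\}$. Conditions (F1), (F2) and the first two clauses of (F3) are immediate. If $c\in B$ and $c\le x\see z$, then $c\subseteq b(x)\subseteq b(z)$ by \eqref{bmono}. So $S(c)\subseteq\up c$, and we have a frame.

For every $w\in W$ there is a state $\hat w\ge w$ with $b(\hat w)=b(w)$ and $\ell(\hat w)=\ell(w)$. For states take $\hat w=w$, and for $w\in B$ use (d4).

The frame is an $\Lg$-frame. (C1) follows from (T4) applied to $\hat w$, and (C2) from admissibility. A maximal world $m$ is a state, and (d2) provides $y\ge m$ with $y\see y$. Then $y=m$, which gives (C3). Transitivity of $\see$ gives (C4), and (Q3) gives (C5). If $k=6$, all types in $Q$ have the same $\kappa$, so whether $x\see z$ holds does not depend on $x$. This gives (C6).

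Assign to each variable $p$ the set $\{w\mid p\in\ell(w)\}$. We show by induction on $\varphi\in\Sigma_0$ that
\[
w\vDash\varphi\ \Leftrightarrow\ \varphi\in\ell(w).
\]
The cases of $\bot,\wedge,\vee$ follow from (T1) applied to $\hat w$. An implication in $\ell(w)$ belongs to $\ell(v)$ for all $v\ge w$, and these sets are closed under MP. An implication outside $\ell(w)$ is refuted above $\hat w$, by (d1). If $K\psi\in\ell(w)$ and $w\le x\see z$, then $\psi\in\ell(z)$. If $K\psi\notin\ell(w)$, then (d3) provides $z\in S(\hat w)\subseteq S(w)$ with $\psi\notin\ell(z)$. Finally, (T3) applied to $\hat w$ shows that $\square\psi\in\ell(w)$ iff $w\in N$ and $\psi\in b(w)=\ell(f(w))$.

Since $\chi\in t_0$, we conclude that $w_T\vDash\chi$.
\end{proof}

\begin{lemma}\label{extract}
If $\chi$ has an $\Lg$-model, then it has a certificate. The certificate can be chosen with at most $2^s$ states if $k\neq5$, and with $2^{O(s^3\log s)}$ states if $k=5$.
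\end{lemma}

\begin{proof}
Take an $\Lg$-model of $\chi$ and reassign the fresh variables by
\[
g(p_\psi)=\{w\mid c\vDash\psi\text{ for some base }c\le w\}.
\]
Let $t(w)=\{\varphi\in\Sigma\mid w\vDash\varphi\}$. For $w\in N$, the greatest base below $w$ is $f(w)$, and so
\begin{equation}\label{base}
b(t(w))=t(f(w))\cap\Sigma_0=b(t(f(w))).
\end{equation}
Each $t(w)$ is a type. Indeed, (T1) is clear, (T3) follows from \eqref{base}, and (T4) from (C1). For (T2), let $c\le w$ be a base with $c\vDash\psi$. Then $w\vDash\psi$ and $S(w)\subseteq S(c)\subseteq\up c\subseteq g(p_\psi)$.

The type $t_0=t(w_T)$ is initial, and $b(t_0)=t(w_\bot)\cap\Sigma_0$. As $w_\bot$ is a base, $b(t_0)\subseteq b(t(w))$ for all $w$. With (C2) and (C6), it follows that each $t(w)$ is admissible for $t_0$. Moreover, $v\ge w$ implies $t(w)\subseteq t(v)$, and $v\in S(w)$ implies $t(w)\see t(v)$; for $k\ge4$ the latter uses (C4) or (C6). Hence every demand of $t(w)$ contains some $t(v)$. We can take $v\ge w$ for (d1), a maximal $v\ge w$ for (d2), $v\in S(w)$ for (d3), and $v=f(w)$ for (d4). If $k\neq5$, the set $\{(t(w),\varnothing)\mid w\in W\}$ is therefore a certificate.

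Now let $k=5$. Write $\kappa(w)$ for $\kappa(t(w))$, and put $x(w)=(t(w),D(w))$, where
\[
D(w)=\begin{cases}
\{\kappa(m)\mid m\ge w,\ m\text{ maximal}\},&\text{if }w\vDash\neg K\bot,\\
Pow(\Sigma),&\text{otherwise.}
\end{cases}
\]
In the first case no member of $D(w)$ contains $\bot$, so $D(w)\neq Pow(\Sigma)$. By the definition and Lemma \ref{maximal},
\begin{equation}\label{Dmono}
v\ge w\ \text{ or }\ v\in S(w)\quad\Rightarrow\quad D(v)\subseteq D(w).
\end{equation}
For maximal $m$, the state $x(m)$ is determined by $t(m)$, since $K\bot\in\Sigma$.

\medskip\noindent
\textbf{Claim 1.} A set of states of the form $x(w)$ satisfies (Q3) if it contains $x(m)$ for all maximal $m$.

\noindent\textit{Proof of Claim 1.}
Let $x(w)\see x(v)$. If $w\nvDash\neg K\bot$, choose a maximal $m'\ge w$ with $m'\vDash K\bot$. Then $x(w)\preceq x(m')$, and $x(m')$ has no $\see$-successor.

Otherwise $D(v)\subseteq D(w)\neq Pow(\Sigma)$, so $v\vDash\neg K\bot$. Choose a maximal $m\ge v$. Then $\kappa(m)\in D(v)\subseteq D(w)$, so $\kappa(m)=\kappa(m')$ for some maximal $m'\ge w$. We have $x(w)\preceq x(m')$, $\kappa(v)\subseteq\kappa(m')$ and $D(m')=\{\kappa(m)\}\subseteq D(v)$. Hence $x(m')\see z$ implies $x(v)\see z$. This proves Claim 1.

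\medskip\noindent
\textbf{Claim 2.} For every world $r$, there is a set of $2^{O(s^3\log s)}$ states of the form $x(w)$ that contains $x(r)$ and satisfies (Q2) for the demands (d1)--(d3).

\noindent\textit{Proof of Claim 2.}
We grow a tree whose nodes are labelled with worlds, starting from $r$. At a node $w$, we treat each demand $d$ of $t(w)$ of the kinds (d1)--(d3) as follows.
\begin{itemize}
\item Let $d$ be of kind (d1) or (d2). If $t(w)\in d$, do nothing. Otherwise add a child $v\ge w$ with $t(v)\in d$.
\item Let $d$ be of kind (d3). If some node on the path from the root to $w$, including $w$, was added for the same demand $d$ of kind (d3), do nothing. Otherwise add a child $v$ such that $t(v)\in d$, $D(v)\subseteq D(w)$, and $D(v)$ is $\subseteq$-minimal in the finite family $\{D(v')\mid v'\in W,\ t(v')\in d\}$.
\end{itemize}
The last choice is possible because some $v'\in S(w)$ has $t(v')\in d$, and $D(v')\subseteq D(w)$ by \eqref{Dmono}. Along each branch, $D$ decreases and $\kappa$ increases.

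The states $x(w)$ of the nodes satisfy (Q2) for (d1)--(d3). This needs an argument only when a demand $d$ of kind (d3) is skipped at $w$ because of a node $v$ on its path. Choose $v'\in S(w)$ with $t(v')\in d$. Then $D(v')\subseteq D(w)\subseteq D(v)$, and minimality of $D(v)$ forces $D(v)=D(w)$. So $x(v)$ is the required witness.

On a branch, $\kappa$ takes at most $s+1$ values. Hence at most $s(s+1)$ of its steps are of kind (d3). Every other step strictly enlarges the type, so at most $s$ such steps occur in succession. The tree thus has depth $O(s^3)$, and each node has at most $s+1$ children. This proves Claim 2.

\medskip
Choose one world for each type realized in the model, and one maximal world for each type realized at a maximal world. Let $Q$ be the union of the sets given by Claim 2 for these at most $2^{s+1}$ worlds. The types occurring in $Q$ are exactly the realized ones. So $Q$ satisfies (Q1), and it satisfies (Q2) for (d4) as well. Claim 1 gives (Q3).
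\end{proof}

\begin{theorem}[Finite model property]\label{fmp}
Let $\Lg$ be one of the 27 systems, and suppose $\nvdash_\Lg\varphi$. Then $\neg\varphi$ has a finite $\Lg$-model. The number of worlds can be bounded by $2^{O(|\varphi|^3\log|\varphi|)}$ for $E5Ln^-$ and $E5Ln$, and by $2^{O(|\varphi|)}$ for the other systems.
\end{theorem}

\begin{proof}
For the epistemic systems, apply Theorem \ref{complete} and then Lemmas \ref{extract} and \ref{build} with $\chi=\neg\varphi$. An $Ln$-model becomes an $E4Ln^-$-model if we put $S(w)=\varnothing$ for all $w$. Conversely, an $E4Ln^-$-model becomes an $Ln$-model if we forget $S$. So $E4Ln^-$ is conservative over $Ln$, and the bound carries over.
\end{proof}

\section{The complexity of reasoning}

By Theorems \ref{sound} and \ref{complete}, $\varphi$ is a theorem of $\Lg$ iff $\neg\varphi$ has no $\Lg$-model. Likewise, $\chi$ has an $\Lg$-model iff $\neg\chi$ is not a theorem. We may therefore study \emph{$\Lg$-satisfiability}, the problem whether a given formula has an $\Lg$-model. All reductions are polynomial-time many-one reductions.

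\begin{lemma}\label{upper}
$\Lg$-satisfiability is in NEXPTIME if $k=5$, in EXPTIME if $k=0$, and in PSPACE if $k\in\{4,6\}$ or $\Lg\in\{L3,L4,L5\}$.
\end{lemma}

\begin{proof}
For $k=5$, guess a model within the bound given by Lemmas \ref{extract} and \ref{build}. The frame conditions and the truth of $\chi$ can be checked in time polynomial in $|\chi|$ and the size of the model.

Let $k\neq5$. By the same lemmas, $\chi$ is satisfiable iff there are an initial type $t_0$ and a set $Q\ni t_0$ of types admissible for $t_0$ that intersects every demand of each of its members. For each initial $t_0$, start with all admissible types, and repeatedly delete any type that has a demand containing no remaining type. Then $\chi$ is satisfiable iff some $t_0$ survives its own run. This takes time $2^{O(|\chi|)}$, which settles $k=0$.

For $k\in\{4,6\}$, we use an alternating procedure. It first guesses an initial type $t_0$. Given $t_0,\dots,t_i$, it universally chooses a demand of $t_i$ that contains none of $t_0,\dots,t_i$, and accepts if there is none. It then guesses a type $t_{i+1}$ in this demand that is admissible for $t_0$, and rejects if there is none. A demand is represented by $t_i$, its kind and at most one formula, and membership in it can be tested in polynomial time.

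No demand is chosen twice in a run. By \eqref{bmono} and the definition of (d4), the sets $b(t_i)$ increase. So there are at most $s+1$ steps of kind (d4). In a stretch without such steps, the sets $\kappa(t_i)$ increase, so the stretch has at most $s(s+1)$ steps of kind (d3). The remaining steps strictly enlarge the type, so at most $s$ of them occur in succession. Every run therefore has $O(s^4)$ steps.

If $Q$ is a set as above, the procedure accepts by making its guesses in $Q$. Conversely, the types in an accepting computation tree form such a set. Alternating polynomial time equals PSPACE \cite{cks}, which gives the bound. It carries over to $Ln$ because $E4Ln^-$ is conservative over $Ln$.
\end{proof}

\begin{lemma}\label{pspace}
For each of the 27 systems, theoremhood is PSPACE-hard.
\end{lemma}

\begin{proof}
Theoremhood in IPC is PSPACE-hard \cite{statman}, so it suffices to confirm \eqref{embed} for $\Lg$. If $\vdash_{IPC}\varphi$, then $\varphi$ is an axiom and $\vdash_\Lg\square\varphi$. Otherwise take a finite rooted Kripke countermodel of $\varphi$. Choose any maximal $w_T$, and put $N=W$, $f(w)=w_\bot$ and $S(w)=W$. The result is an $\Lg$-model, and $w_T\nvDash\square\varphi$.
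\end{proof}

\begin{lemma}\label{exptime}
If $k=0$, then $\Lg$-satisfiability is EXPTIME-hard.
\end{lemma}

\begin{proof}
It is EXPTIME-hard to decide whether a formula $\theta$ of classical unimodal logic is true at all points of some non-empty Kripke model \cite{chenlin}. We may assume that $\theta$ is built from literals by $\wedge$, $\vee$ and the classical modalities $\blacksquare$, $\blacklozenge$. Take a variable $z_\alpha$ for each subformula $\alpha$ of $\theta$. A further variable $q$ plays the role of falsity, as in minimal logic. Let $\Gamma$ be the conjunction of all formulas of the following forms whose subscripts are subformulas of $\theta$:
\begin{align*}
&z_\alpha\rightarrow z_\theta,&&(z_p\wedge z_{\neg p})\rightarrow q,\\
&z_{\alpha\wedge\beta}\rightarrow(z_\alpha\wedge z_\beta),&&z_{\alpha\vee\beta}\rightarrow(z_\alpha\vee z_\beta),\\
&z_{\blacksquare\alpha}\rightarrow Kz_\alpha,&&(z_{\blacklozenge\alpha}\wedge K(z_\alpha\rightarrow q))\rightarrow q.
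\end{align*}
Put $\chi=\square\Gamma\wedge\neg\square(z_\theta\rightarrow q)$.

Suppose $\chi$ has an $\Lg$-model. By \eqref{global}, $\Gamma$ holds everywhere, and $U=\{w\mid w\vDash z_\theta,\ w\nvDash q\}$ is non-empty. Make $U$ a classical model in which the successors of $w$ are the members of $S(w)\cap U$, and $p$ is true where $z_p$ holds. By induction on $\alpha$, if $w\in U$ and $w\vDash z_\alpha$, then $\alpha$ is true at $w$. The only case that is not immediate is $\blacklozenge\alpha$. There $w\nvDash K(z_\alpha\rightarrow q)$. As $S(w)$ is an upper set, some $v\in S(w)$ satisfies $z_\alpha$ but not $q$. Then $v\vDash z_\theta$, so $v\in U$. It follows that $\theta$ is true throughout $U$.

Conversely, let $\theta$ be true throughout a classical model with domain $U\neq\varnothing$ and successor sets $\rho(u)$. Regard $U$ as an antichain, and add a least element $w_\bot$ and a greatest element $w_T$. Put $N=W$, $f(w)=w_\bot$ and
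\[
S(w_\bot)=W,\qquad S(u)=\rho(u)\cup\{w_T\}\ \ (u\in U),\qquad S(w_T)=\{w_T\}.
\]
This is an $EL5$-frame, and hence an $\Lg$-frame. Let $q$ hold only at $w_T$. Let $z_\alpha$ hold at $w_T$ and at the points of $U$ where $\alpha$ is true. In each conjunct of $\Gamma$, the antecedent fails at $w_\bot$ and the consequent holds at $w_T$. At points of $U$, the antecedent implies the consequent by the classical truth conditions. So $\Gamma$ holds everywhere. Since $z_\theta\rightarrow q$ fails at the points of $U$, we have a model of $\chi$.
\end{proof}

For $k=5$, the idea is that Lemma \ref{maximal} copies epistemic information from maximal worlds above an $S$-successor of $u$ to maximal worlds above $u$ itself. There it can be compared with the variables decided at $u$. In this way, a short formula can compare all pairs from two exponentially large sets.

\begin{lemma}\label{nexptime}
If $k=5$, then $\Lg$-satisfiability is NEXPTIME-hard.
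\end{lemma}

\begin{proof}
The following problem is NEXPTIME-hard (see \cite[Section 6.1]{bgg}). We are given a finite set of tiles, horizontal and vertical matching relations, and a sequence of tiles $d_0,\dots,d_{r-1}$. We ask whether the torus $(\mathbb{Z}/2^r\mathbb{Z})^2$ has a tiling that respects both relations and places $d_i$ at $(i,0)$ for all $i<r$.

Encode a position together with a tile as a binary word of a fixed length $l$, whose first $h=2r$ bits give the position. In polynomial time we can write a Boolean formula $\beta(x_1,\dots,x_l,y_1,\dots,y_l)$ that says the following of two words:
\begin{itemize}
\item both words are codes, and they are equal if their positions are equal;
\item if the second position is the right or upper neighbour of the first, then the tiles match accordingly;
\item if the first position is $(i,0)$ with $i<r$, then the first tile is $d_i$.
\end{itemize}
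Call $X\subseteq\{0,1\}^l$ \emph{total} if every word of length $h$ is a prefix of a member of $X$. A tiling exists iff
\begin{equation}\label{pairs}
\text{there are total }X,Y\text{ such that }\beta(a,a')\text{ for all }a\in X,\ a'\in Y.
\end{equation}
Indeed, given a tiling, let $X$ and $Y$ both be its encoded graph. Conversely, totality and the first clause force $X$ and $Y$ to be the graph of one and the same function. The other clauses make this function a tiling.

Take further variables $q_0,\dots,q_l$ and $e_0,\dots,e_h$. Let $\Gamma$ be the conjunction of
\begin{align*}
&\text{(G1)}&&\neg K\bot\ \wedge\ \neg\neg\beta(x_1,\dots,x_l,Ky_1,\dots,Ky_l),\\
&\text{(G2)}&&((x_i\rightarrow q_i)\vee(\neg x_i\rightarrow q_i))\rightarrow q_{i-1}&&(1\le i\le h),\\
&\text{(G3)}&&((x_i\vee\neg x_i)\rightarrow q_i)\rightarrow q_{i-1}&&(h<i\le l),\\
&\text{(G4)}&&((Ky_i\rightarrow e_i)\vee(\neg Ky_i\rightarrow e_i))\rightarrow e_{i-1}&&(1\le i\le h),\\
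&\text{(G5)}&&(e_0\rightarrow q_0)\ \wedge\ (Kq_0\rightarrow q_l).
\end{align*}
We show that $\chi=\square\Gamma\wedge\neg\square q_0$ has an $\Lg$-model iff \eqref{pairs} holds.

\medskip\noindent\textit{From a model to \eqref{pairs}.}
In an $\Lg$-model of $\chi$, the formula $\Gamma$ holds everywhere and $q_0$ fails somewhere. For maximal $m$, let $\eta(m)\in\{0,1\}^l$ list the truth values of $Ky_1,\dots,Ky_l$ at $m$. Put $Y(w)=\{\eta(m)\mid m\ge w,\ m\text{ maximal}\}$. By (G1) and Lemma \ref{maximal}, $Y(w')\subseteq Y(w)$ whenever $w'\ge w$ or $w'\in S(w)$. Among the worlds where $q_0$ fails, choose $v$ such that $Y(v)$ is $\subseteq$-minimal, and put $Y=Y(v)$.

By (G5), $e_0$ fails at $v$. By (G4), above any world where $e_{i-1}$ fails there are two worlds where $e_i$ fails, one satisfying $Ky_i$ and one satisfying $\neg Ky_i$. Iterating this for $i=1,\dots,h$ and passing to a maximal world, we see that $Y$ is total.

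Say that $u$ \emph{displays} $a\in\{0,1\}^l$ if $u\vDash x_i$ whenever $a_i=1$, and $u\vDash\neg x_i$ whenever $a_i=0$. Let $X$ be the set of words displayed by worlds $u\ge v$ with $u\nvDash q_l$. Starting from $v$, (G2) lets us prescribe the first $h$ bits in the same way as before. Then (G3) lets us decide each further $x_i$ in some way, at a world where $q_i$ fails. So $X$ is total.

Let $a\in X$ be displayed by $u\ge v$ with $u\nvDash q_l$, and let $a'\in Y$. By (G5), $q_0$ fails at some $v'\in S(u)$. Now
\[
Y(v')\subseteq Y(u)\subseteq Y(v),
\]
and the choice of $v$ gives $Y(u)=Y$. Hence some maximal $m\ge u$ has $\eta(m)=a'$. This world displays $a$, so (G1) yields $\beta(a,a')$.

\medskip\noindent\textit{From \eqref{pairs} to a model.}
Let $W$ consist of the pairs $(\sigma,\tau)$, where $\sigma$ is a prefix of a word in $X$ and $\tau$ is a prefix of a word in $Y$. Order $W$ componentwise by the prefix relation $\sqsubseteq$. The least element is $w_\bot=(\varepsilon,\varepsilon)$, where $\varepsilon$ is the empty word, and the maximal elements form $X\times Y$. Let $w_T$ be any of them. Put $N=W$, $f(w)=w_\bot$ and
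\[
S(\sigma,\tau)=\{(\sigma',\tau')\in W\mid\tau\sqsubseteq\tau'\}.
\]
Conditions (F1)--(F3) and (C1)--(C4) are clear. If $(\sigma',\tau')\in S(\sigma,\tau)$, then $(\sigma,\tau')\ge(\sigma,\tau)$ and $S(\sigma,\tau')=S(\sigma',\tau')$. So (C5) holds. We have an $E5L5$-frame, and hence an $\Lg$-frame. At $(\sigma,\tau)$, let
\begin{align*}
&x_i\text{ hold iff }|\sigma|\ge i\text{ and }\sigma_i=1,&&q_i\text{ hold iff }|\sigma|>i\text{ or }\tau\neq\varepsilon,\\
&y_i\text{ hold iff }|\tau|\ge i\text{ and }\tau_i=1,&&e_i\text{ hold iff }|\tau|>i.
\end{align*}
These conditions define upper sets, and $Ky_i$ holds exactly where $y_i$ does.

(G1) holds everywhere by \eqref{pairs} and because no $S(w)$ is empty. For (G2) and (G3), suppose $q_{i-1}$ fails at $(\sigma,\tau)$. Then $\tau=\varepsilon$ and $|\sigma|<i$. Extend $\sigma$ to a prefix $\sigma'$, of length $i$, of a word in $X$. At $(\sigma',\varepsilon)$, $q_i$ fails, and $x_i$ or $\neg x_i$ holds according to the last bit of $\sigma'$. If $i\le h$, both values of this bit are available, since $X$ is total. So the respective antecedent fails at $(\sigma,\tau)$. The argument for (G4) is the same, extending $\tau$ instead. For (G5), $q_0$ fails only at $w_\bot$, where $e_0$ fails too. If $q_l$ fails at $(\sigma,\tau)$, then $\tau=\varepsilon$, so $w_\bot\in S(\sigma,\tau)$ and $Kq_0$ fails.

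Thus $\Gamma$ holds everywhere and $q_0$ fails at $w_\bot$. This is a model of $\chi$.
\end{proof}

Lemmas \ref{upper}--\ref{nexptime} together give the classification.

\begin{theorem}[Complexity]\label{complexity}
Let $n\in\{3,4,5\}$. Theoremhood is
\begin{enumerate}
\item PSPACE-complete for $Ln$, $E4Ln^-$, $E4Ln$, $E6Ln^-$ and $E6Ln$;
\item EXPTIME-complete for $ELn^-$ and $ELn$;
\item coNEXPTIME-complete for $E5Ln^-$ and $E5Ln$.
\end{enumerate}
\end{theorem}

\section{Final remarks}

The S5 laws are not needed for a relational semantics of Lewitzka's proof operator. From $L3$ on, $\square\varphi$ can be read as truth of $\varphi$ at the greatest base below the current world, provided that world is normal. The semantics of \cite{intermediate,source} corresponds to the case of a single base. By Theorem \ref{complexity}, neither the choice among $L3$, $L4$, $L5$ nor the choice between belief and knowledge affects the complexity class. That class depends only on the index $k$.

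The coNEXPTIME lower bound needs just one occurrence of $\square$. In the proof of Lemma \ref{nexptime}, we may replace $\chi$ with $\neg\square((\Gamma\wedge K\Gamma)\rightarrow q_0)$. The model constructed there satisfies this formula. Conversely, let $w\vDash\Gamma\wedge K\Gamma$ and $w\nvDash q_0$. Then $\Gamma$ holds throughout $\up w\cup S(w)$. This set is closed under $\le$ and $S$, so the argument can be carried out inside it. Hardness therefore holds already for theorems $\square\varphi$ in which $\varphi$ is free of $\square$.

Logic $L$ is not covered by our completeness and decidability results. By Theorem \ref{L}, a complete possible worlds semantics for $L$ that retains \eqref{global} must interpret $\square$ non-monotonically. We leave open whether $L$ is decidable.

\end{document}
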